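\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\title{Collective oscillations induced by heterogeneity in mean-field networks
of neurons driven by discrete inhibitory noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inhibitory Leaky Integrate-and-Fire neurons are usually thought to need a delay or a finite synaptic time in order to oscillate collectively, and heterogeneity is expected to favour asynchrony. We test these expectations in the Poissonian mean-field description of a sparse network with instantaneous inhibitory post-synaptic potentials, for any amplitude distribution of finite variance. The asynchronous state of identical neurons has no growing mode, but we prove that a mixture of two excitabilities can have one. At a given input rate, an interval of excitabilities contains an unstable mixture exactly when the phases of an explicit response function spread by more than $\pi$. In that case suitable three-class networks have non-constant periodic solutions, whose stability we do not determine. For small amplitudes at fixed mean inhibition, no mixture of supra-threshold neurons has a growing mode, whereas any sub-threshold class can destabilize any supra-threshold one, at an exponentially large in-degree. Instability also occurs for every in-degree and every mixing proportion, when the amplitudes are small and both excitabilities are suitably close to the firing onset.
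\end{abstract}

\section*{Introduction}

A neuron in a sparse network receives an irregular sequence of synaptic pulses. This input is commonly modelled as a Poisson process whose rate is fixed self-consistently by the activity of the population~\cite{BH}. For the leaky integrate-and-fire (LIF) neuron the finite size of the pulses can be treated exactly. Richardson and Swarbrick did so for exponentially distributed amplitudes, including the response to a modulated input rate~\cite{RS}. Olmi, Angulo-Garcia, Imparato and Torcini obtained the firing statistics for general distributions of inhibitory post-synaptic potentials (IPSPs), and used them to describe networks with heterogeneous excitabilities~\cite{Olmi}. Their network theory presupposes asynchronous dynamics, and they rely on a broad distribution of excitabilities to prevent locking in the simulated networks.

For identical LIF neurons with instantaneous inhibition, asynchrony is well supported. Noiseless populations have a global Lyapunov function~\cite{MS}. With white noise of constant intensity, local stability was analysed in~\cite{CCR}, and global convergence at every inhibitory strength has recently been proved~\cite{Bh,flux}. Oscillations without delay do occur for quadratic integrate-and-fire neurons~\cite{dVT,GdVT}, and have been regarded as a peculiarity of that model~\cite{FHT}. Heterogeneity usually weakens inhibitory rhythms~\cite{WB,LAT}. The examples known to us in which it supports collective dynamics involve delays~\cite{LP} or adaptive excitatory--inhibitory networks~\cite{dVD}.

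However, none of these results decides whether the heterogeneous state of~\cite{Olmi} is stable within its own theory. All its neurons receive statistically identical input and differ only in a constant current. Can populations that have no instability when taken separately begin to oscillate once they are mixed?

In this paper we show that they can. We work throughout with the mean-field equations and with IPSP amplitudes of finite variance. We first give a necessary and sufficient condition for an interval of excitabilities to contain an unstable mixture at a given input rate. The same condition yields periodic solutions of the nonlinear equations (Theorem~\ref{th:phase}). For small IPSPs at fixed mean inhibition, we then show that instability becomes possible precisely when the least excitable neurons turn sub-threshold (Theorem~\ref{th:threshold}). The unstable networks found there have exponentially large in-degree. Finally, for small IPSPs and excitabilities near the firing onset, we obtain instability at every in-degree and every mixing proportion (Theorem~\ref{th:anyK}).

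\section*{Models and Methods}

\subsection*{Network model and self-consistent formalism}

We measure time in units of the membrane time constant, and voltage in units of the distance $v_{th}-v_{re}$ between threshold and reset. A neuron with excitability $\mu>v_{th}$ obeys
\[
\dot v=\mu-v-\eps\sum_i a_i\,\delta(t-t_i).
\]
The arrival times $t_i$ are Poissonian with rate $R(t)$. The $a_i>0$ are independent and identically distributed, with $\langle a\rangle=1$ and $\langle a^2\rangle<\infty$, so that $\eps$ is the mean IPSP size. This includes the four distributions considered in~\cite{Olmi}.

We use the variable $X=\mu-v$. It decays between pulses, the neuron fires at $X=y:=\mu-v_{th}$, and it restarts from $X=x:=y+1$. The density $p(X,t)$ vanishes for $X<y$ and satisfies
\begin{equation}\label{eq:cont}
\partial_tp=\partial_X(Xp)+R(t)\big[\langle p(X-\eps a,t)\rangle-p\big]+r_\mu(t)\,\delta(X-x),
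\qquad r_\mu(t)=y\,p(y,t).
\end{equation}
A \emph{network} consists of a real number $K>0$, the mean in-degree, and a probability distribution $P$ of excitabilities with compact support in $(v_{th},\infty)$. The equations are closed by
\begin{equation}\label{eq:self}
R(t)=K\int r_\mu(t)\,P(d\mu).
\end{equation}
Neurons with $\mu\le v_{th}$ never fire and would only rescale $K$. Neurons with a common value of $\mu$ form a \emph{class}. We drop the index $\mu$ when a single class is considered.

\subsection*{Analytical method to obtain the characteristic equation}

\subsubsection*{Stationary state and passage times}

We first recall the stationary theory~\cite{Olmi,RS,Had}. For a constant input rate $R_0>0$ define
\[
\varphi(u)=1-\langle e^{-ua}\rangle,\quad
\Phi(u)=\int_0^u\frac{\varphi(\xi)}{\xi}\,d\xi,\quad
G(s)=e^{R_0\Phi(\eps s)},\quad
b(s)=G(s)\,(e^{-sy}-e^{-sx}).
\]
The function $\varphi$ is strictly concave, with $0\le\varphi(u)\le\min(u,1)$ and $u-\varphi(u)\le\langle a^2\rangle u^2/2$. In particular $G$ grows at most polynomially. The generating function of~\cite{Olmi} is $Z_0(s)=e^{\mu s}/G(s)$.

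The transform $\tilde p(s)=\int e^{-sX}p_0(X)\,dX$ of the stationary density satisfies
\begin{equation}\label{eq:stat}
-sG\tilde p\,'=R_0\,\varphi(\eps s)\,G\tilde p+r\,b,
\qquad
G(s)\tilde p(s)=r\int_s^\infty b(u)\frac{du}{u}.
\end{equation}
Hence $1/r=\int_0^\infty b(s)\,ds/s$. The rate $r$ increases with $\mu$ and decreases with $R_0$. By Eq.~\eqref{eq:self}, every network therefore has exactly one stationary, or asynchronous, state.

For $\re\lambda>0$ let $M_X(\lambda)=\int_0^\infty s^{\lambda-1}e^{-sX}G(s)\,ds$. An integration by parts gives
\begin{equation}\label{eq:back}
-X\partial_XM_X+R_0\big[\langle M_{X+\eps a}\rangle-M_X\big]=\lambda M_X .
\end{equation}
By optional stopping, $M_X=q_XM_y$ for $X\ge y$, where $q_X(\lambda)$ is the Laplace transform of the passage time from $X$ to $y$. We write $q=q_x$ for the transform of the interspike interval (ISI) $T$.

The function $\lambda M_X(\lambda)=-\int_0^\infty s^\lambda(e^{-sX}G)'\,ds$ is analytic for $\re\lambda>-1$ and equals $1$ at $\lambda=0$. Thus $q$ is analytic near $0$, and $T$ has a finite exponential moment. Moreover, $\lambda M_y(\lambda)$ has no zero in $\re\lambda\ge0$. Indeed, a zero would be shared by all $X\ge y$, and differentiating in $X$ would show that the Laplace transform of $s^\lambda G(s)$ vanishes on a half-line.

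For $\re\lambda\ge0$ we can therefore define $\nu_X(\lambda)=M_X(\lambda+1)/M_X(\lambda)=-\partial_X\ln M_X$. It satisfies
\begin{equation}\label{eq:nu}
q_X=e^{-\int_y^X\nu},\qquad
X\nu_X=\lambda+R_0\Big\langle1-e^{-\int_X^{X+\eps a}\nu}\Big\rangle,\qquad
\nu_y(\lambda)\,q(\lambda+1)=\nu_x(\lambda)\,q(\lambda).
\end{equation}
The exponential inside the brackets is the transform of the passage time from $X+\eps a$ to $X$. Hence $\re\nu_X\ge0$ and $|X\nu_X|\le|\lambda|+2R_0$.

\subsubsection*{Linear response}

Consider one ISI at the input rate $R_0$, and let $u_i$ be the time from its $i$-th IPSP to its end. The firing condition reads
\begin{equation}\label{eq:fire}
y=xe^{-T}+\eps\sum_ia_ie^{-u_i}.
\end{equation}
The law of $T$ has an atom of mass less than one at $\ln(x/y)$, produced by the intervals without IPSPs. The rest of this law is absolutely continuous, and so is the mean measure of the points $u_i$. Both facts follow from Eq.~\eqref{eq:fire}, which shows that $T$ and the $u_i$ have non-zero derivatives under a common shift of the arrival times.

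For a time-dependent input we weight each ISI with its Poisson likelihood ratio. This gives the renewal form of Eq.~\eqref{eq:cont},
\begin{equation}\label{eq:renew}
r(t)=\big\langle r(t-T)\,\mathcal L_t\big\rangle,\qquad
\mathcal L_t=e^{-\int_{t-T}^t(R-R_0)}\prod_i\frac{R(t-u_i)}{R_0}.
\end{equation}
Linearizing, a perturbation $e^{\lambda t}$ of the input produces a perturbation $\chi(\lambda)e^{\lambda t}$ of the firing rate, where
\begin{equation}\label{eq:chi}
\chi=\frac{r\,h}{1-q},\qquad
h(\lambda)=\Big\langle\frac1{R_0}\sum_ie^{-\lambda u_i}-\int_0^Te^{-\lambda u}du\Big\rangle .
\end{equation}
Here $h$ is the Laplace transform of an integrable function. With $E_\mu=1-R_0\chi_\mu/r_\mu$, the linearization $K\int\chi_\mu\,P(d\mu)=1$ of Eq.~\eqref{eq:self} becomes
\begin{equation}\label{eq:char}
D(\lambda):=\int r_\mu\,E_\mu(\lambda)\,P(d\mu)=0 .
\end{equation}
A root with $\re\lambda>0$ is a \emph{growing mode}, and we call a network \emph{unstable} if it has one.

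It is convenient to specify a finite mixture by $R_0$ and by the shares $f_j>0$, $\sum_jf_j=1$, of spikes emitted by the classes $\mu_j$. Put
\begin{equation}\label{eq:shares}
K_j=R_0f_j/r_j,\qquad K=\sum_jK_j,\qquad P=K^{-1}\sum_jK_j\delta_{\mu_j}.
\end{equation}
This network has stationary input rate $R_0$, and its characteristic equation is $\sum_jf_jE_j=0$.

\subsubsection*{Two exact expressions for the response}

For $\re\lambda>-1$ define the analytic functions
\[
\psi_\lambda(u)=\int_0^1\xi^{\lambda-1}\varphi(u\xi)\,d\xi,\qquad
A(\lambda)=R_0\int_0^\infty s^{\lambda-1}b(s)\,\psi_\lambda(\eps s)\,ds,\qquad
B(\lambda)=\int_0^\infty s^{\lambda-1}b(s)\,ds .
\]

\begin{lemma}\label{lem:E}
For $\re\lambda\ge0$, with the value at $\lambda=0$ understood as a limit,
\begin{equation}\label{eq:E}
E=1+\frac AB=\frac{y\,\nu_y}{\lambda}\,\frac{1-w}{1-q},\qquad
w(\lambda)=\frac1y\Big\langle xe^{-(1+\lambda)T}+\eps\sum_ia_ie^{-(1+\lambda)u_i}\Big\rangle .
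\end{equation}
In this half-plane $B$ and $E$ have no zeros, and $E\to1$ as $|\lambda|\to\infty$. Moreover $E>0$ for real $\lambda\ge0$.
\end{lemma}

\begin{proof}
Let $\re\lambda>0$. The occupation density of one ISI is $p_0/r$, and IPSPs arrive at rate $R_0$ whatever the value of $X$. The Markov property and Eq.~\eqref{eq:stat} give
\[
r\,h=\int p_0\,\big[\langle q_{X+\eps a}\rangle-q_X\big]dX
=-\frac1{M_y}\int_0^\infty s^{\lambda-1}\varphi(\eps s)\,G\tilde p\,ds=-\frac{rA}{R_0M_y}.
\]
Since $1-q=B/M_y$, we obtain $E=1+A/B$. The first identity in Eq.~\eqref{eq:stat} then yields
\[
A+B=-\frac1r\int_0^\infty s^\lambda G\tilde p\,'ds
=\frac1r\int p_0\,X\,M_X(\lambda+1)\,dX
=M_y(\lambda+1)\Big\langle\int_0^TX(T-u)\,e^{-(1+\lambda)u}du\Big\rangle .
\]
Along the ISI we have $X(T-u)e^{-u}=xe^{-T}+\eps\sum_{u_i>u}a_ie^{-u_i}$. By Eq.~\eqref{eq:fire}, the last average is therefore $y(1-w)/\lambda$. This proves Eq.~\eqref{eq:E}, which extends to the imaginary axis by continuity.

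Equation~\eqref{eq:fire} also shows that $w$, like $q$, is the transform of a probability law with a non-zero absolutely continuous part. Hence $|w|<1$ and $|q|<1$ for $\lambda\ne0$, so neither $B$ nor $E$ vanishes there. For real $\lambda\ge0$ both $A$ and $B$ are positive. Finally, the Riemann--Lebesgue lemma gives $h\to0$ and $\limsup|q|<1$ as $|\lambda|\to\infty$, so $E\to1$.
\end{proof}

In particular, a network of identical neurons has no growing mode, in line with the white-noise results~\cite{CCR,Bh,flux}. A growing mode of a heterogeneous network cannot be real.

\subsubsection*{Explicit expressions for small amplitudes}

Let $I=\eps R_0$ be the mean inhibition. As in~\cite{Olmi}, a neuron is called supra-threshold if its effective input $\mu-I$ exceeds $v_{th}$, that is if $y>I$, and sub-threshold if $y<I$.

\medskip\noindent\textbf{\textit{Supra-threshold neurons.}}
Put
\[
y'=y-I,\qquad x'=x-I,\qquad T_I=\ln(x'/y'),\qquad g=I/y',\qquad \kappa=R_0\eps^2/y'^2 .
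\]
The bound on $u-\varphi(u)$ gives, uniformly in $s>0$,
\[
b(s)=(e^{-sy'}-e^{-sx'})\big[1+O(R_0\eps^2s^2)\big],\qquad
R_0\psi_\lambda(\eps s)=\frac{Is}{1+\lambda}+O(R_0\eps^2s^2).
\]
Let $\hat A,\hat B$ denote $A,B$ multiplied by $y'^\lambda/\Gamma(\lambda)$. Integrating over $s$ we find
\begin{equation}\label{eq:supra}
\hat B=1-e^{-\lambda T_I}+O(\kappa|\lambda|),\qquad
\hat A=\frac{g\lambda}{1+\lambda}\big(1-e^{-(1+\lambda)T_I}\big)+O(\kappa|\lambda|).
\end{equation}
The errors are uniform when $g$ and $\lambda$ are bounded and $\re\lambda\ge-1/2$. The leading terms are the classical response of a noiseless population~\cite{AvV}, with resonances at $\lambda=2\pi in/T_I$.

\medskip\noindent\textbf{\textit{Sub-threshold neurons.}}
Fix $0<y<I$ and let $\eps\to0$. In the variable $u=\eps s$,
\[
b=e^{[I\Phi(u)-yu]/\eps}\,\big(1-e^{-u/\eps}\big).
\]
The function $I\Phi(u)-yu$ is strictly concave. It has a positive maximum at the solution $u_*$ of $I\varphi(u_*)=yu_*$. Laplace's method gives, locally uniformly in $\re\lambda>-1$,
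\begin{equation}\label{eq:sub}
\eps E(\lambda)\to I\,\psi_\lambda(u_*),\qquad \eps\ln(1/r)\to I\Phi(u_*)-yu_*>0 .
\end{equation}
The phase of this limit is responsible for the instability. For every $\omega>0$,
\begin{equation}\label{eq:lag}
\re\Big[\frac{1+i\omega}{i\omega}\,\psi_{i\omega}(u_*)\Big]<0 .
\end{equation}
To see this, note that $\psi_\lambda(u_*)$ is the Laplace transform of $k(t)=\varphi(u_*e^{-t})$. Thus $(1+\lambda)\psi_\lambda(u_*)=k(0)+\int_0^\infty e^{-\lambda t}(k+k')\,dt$, and the left-hand side of Eq.~\eqref{eq:lag} equals $-\omega^{-1}\int_0^\infty(k+k')\sin\omega t\,dt$. Now $k+k'$ is the function $\varphi(u)-u\varphi'(u)$ at $u=u_*e^{-t}$. By strict concavity it decreases strictly to zero as $t$ grows, so its sine transform is positive.

\section*{Results}

\subsection*{A phase criterion for instability and oscillations}

By Lemma~\ref{lem:E}, $E_\mu$ has a continuous argument $\theta_\mu(\lambda)$ on $\re\lambda\ge0$ that vanishes on the real axis and at infinity. It is harmonic in $\lambda$, jointly continuous in $(\mu,\lambda)$, and odd under complex conjugation. For a compact interval $J\subset(v_{th},\infty)$ we define the phase spread
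\[
\Delta=\sup_{\omega>0}\ \max_{\mu,\mu'\in J}\ \big[\theta_\mu(i\omega)-\theta_{\mu'}(i\omega)\big].
\]
Parts (a) and (b) below adapt the bounded phase argument used in robust control for families of polynomials~\cite{BCK}. Lemma~\ref{lem:E} is what makes it applicable here.

\begin{theorem}\label{th:phase}
Fix the IPSP distribution, $\eps$, $R_0$ and $J$.
\begin{enumerate}
\item[(a)] If $\Delta\le\pi$, no network with excitabilities in $J$ and stationary input rate $R_0$ has a growing mode.
\item[(b)] If $\Delta>\pi$, some such network with two classes is unstable.
\item[(c)] If $\Delta>\pi$, there are three classes in $J$ and a frequency $\omega>0$ with the following property. For every sufficiently small $\alpha$ there is a network made of these classes, with $K$ and proportions depending on $\alpha$, for which Eqs.~\eqref{eq:cont} and~\eqref{eq:self} have a $2\pi/\omega$-periodic solution with $R(t)=R_0+\alpha\cos\omega t+O(\alpha^2)$.
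\end{enumerate}
\end{theorem}

\begin{proof}
(a) Each harmonic function $\theta_\mu-\theta_{\mu'}$ is at most $\pi$ on the imaginary axis and vanishes at infinity. By the maximum principle it is strictly less than $\pi$ for $\re\lambda>0$. Since $J$ is compact, for each such $\lambda$ the numbers $E_\mu(\lambda)$ lie in a sector of opening less than $\pi$. Hence $D(\lambda)\ne0$.

(b) Some difference $\theta_1-\theta_2$ exceeds $\pi$ at a point of the open half-plane, and it vanishes on the real axis. It therefore equals $\pi$ at some $\lambda$ with $\re\lambda>0$. Use Eq.~\eqref{eq:shares} with $f_j$ proportional to $1/|E_j(\lambda)|$.

(c) At some frequency the difference $\theta_1-\theta_2$ lies in $(\pi,2\pi)$. By continuity in $\mu$, a third class has its phase halfway between them. The origin is then interior to the triangle with vertices $E_1(i\omega),E_2(i\omega),E_3(i\omega)$. Keep these classes fixed, and let $\Omega$ be the set of all $\omega>0$ for which the origin is interior to this triangle. The set $\Omega$ is open and non-empty, and it is bounded because $E_j\to1$.

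The signed area of the triangle is real-analytic in $\omega$ and not identically zero, so it has at most countably many zeros. We can thus choose $\omega\in\Omega$ such that $2\omega>\sup\Omega$ and the triangle is non-degenerate at every multiple $n\omega$, $n\ge1$. Let $f_j>0$ be the barycentric coordinates of the origin at this frequency. Then
\begin{equation}\label{eq:nonres}
\sum_jf_jE_j(i\omega)=0,\qquad \sum_jf_jE_j(in\omega)\ne0\quad(n\ge2),
\end{equation}
since a zero at $n\omega$ would imply $n\omega\in\Omega$. In the Supplementary Information we construct the periodic solutions from Eq.~\eqref{eq:nonres} and the non-degeneracy of the triangle.
\end{proof}

It remains to decide whether the spread can actually exceed $\pi$.

\subsection*{The onset of instability for small IPSPs}

We now let $\eps\to0$ at fixed mean inhibition. This is the limit reached with the usual scaling of the IPSP size as $1/K$, although we put no restriction on $K$.

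\begin{theorem}\label{th:threshold}
Fix the law of $a$, a number $I>0$ and $J=[\mu_2,\mu_1]$ with $v_{th}<\mu_2<\mu_1$. Let $R_0=I/\eps$.
\begin{enumerate}
\item[(a)] If $\mu_2-I>v_{th}$, then $\Delta\le\pi$ for all sufficiently small $\eps$. Hence no network on $J$ with input rate $R_0$ has a growing mode.
\item[(b)] If $\mu_2-I<v_{th}<\mu_1-I$, then for every $N\ge1$ and all sufficiently small $\eps$ there is a network made of the classes $\mu_1,\mu_2$, with input rate $R_0$, that has at least $N$ conjugate pairs of growing modes. In particular $\Delta>\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
The phase is continuous in $\mu$. It is therefore enough to show that, for each $\omega>0$, the numbers $E_\mu(i\omega)$, $\mu\in J$, lie in a common half-plane bounded by a line through the origin. Equation~\eqref{eq:supra} covers only bounded frequencies, so we first derive two further estimates. Their constants do not depend on $\mu\in J$, $\eps$ or $\omega$.

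\emph{The numerator.} Let $\re\lambda\ge0$, and take all suprema over $X\ge y$. For $\re z\ge0$ we have $|1-e^{-z}|\le|z|$ and $|1-e^{-z}-z|\le|z|^2/2$. The first inequality and Eq.~\eqref{eq:nu} give $y\sup|\nu|\le|\lambda|+I\sup|\nu|$, that is
\begin{equation}\label{eq:nubound}
\sup|\nu_X|\le|\lambda|/y'.
\end{equation}
Letting $\lambda\to0$, the mean passage time from $y+\delta$ to $y$ is at most $\delta/y'$. In particular $1/r\le1/y'$.

By the second inequality, the difference $e_X=\nu_X-\lambda/(X-I)$ satisfies
\[
Xe_X=R_0\Big\langle\int_X^{X+\eps a}e\Big\rangle+O\big(\eps|\lambda|(1+|\lambda|)\big).
\]
The first term is at most $I\sup|e|$ in modulus. Since $y>I$, we obtain
\begin{equation}\label{eq:nuapprox}
\nu_X/\lambda=(X-I)^{-1}+O\big(\eps(1+|\lambda|)\big).
\end{equation}

Next we average over the IPSPs as in Lemma~\ref{lem:E}, which gives
\begin{equation}\label{eq:w}
yw(\lambda)=x\,q(\lambda+1)+\frac Ir\int p_0\,\langle a\,q_{X+\eps a}(\lambda+1)\rangle\,dX .
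\end{equation}
By Eq.~\eqref{eq:nubound}, replacing $q_{X+\eps a}$ by $q_X$ changes this by $O(\eps(1+|\lambda|))$. After the replacement the last term equals $I\langle\int_0^Te^{-(1+\lambda)u}du\rangle=I[1-q(\lambda+1)]/(1+\lambda)$. We insert this in Eq.~\eqref{eq:E}, eliminate $q(\lambda+1)$ by Eq.~\eqref{eq:nu}, and use Eq.~\eqref{eq:nuapprox}. The result is
\begin{equation}\label{eq:num}
(1-q)E=1-q+\frac{\lambda}{1+\lambda}\Big(\frac I{y'}-\frac I{x'}\,q\Big)+O\big(\eps(1+|\lambda|)\big).
\end{equation}

\emph{The damping.} Let $\lambda=i\omega$ or $\lambda=1+i\omega$. With probability $e^{-R_0t_a}$, the passage from $X+\eps a$ to $X$ meets no IPSP and lasts $t_a=\ln(1+\eps a/X)$. Keeping only this event in Eq.~\eqref{eq:nu}, we get
\[
X\re\nu_X\ge R_0\big\langle e^{-(R_0+1)t_a}(1-\cos\omega t_a)\big\rangle .
\]
Restrict $a$ to a compact subset of $(0,\infty)$ of positive probability. Then $(R_0+1)t_a$ is bounded. On $[y,y+\delta]$, with $0<\delta\le1$, the phase $\omega t_a$ is monotone in $X$ and its derivative is comparable to $\eps\omega$ in modulus. The average of $1-\cos$ over any interval of length $\ell$ is at least a constant times $\min(\ell^2,1)$. Hence, for some $c_\delta>0$,
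\begin{equation}\label{eq:damp}
|q_X(\lambda)|\le\exp\big[-c_\delta\min(\eps\omega^2,1/\eps)\big]\qquad(X\ge y+\delta).
\end{equation}

We now set $\lambda=i\omega$ and consider three ranges.

\emph{Low frequencies.} By Eq.~\eqref{eq:supra}, $E$ converges uniformly near $\lambda=0$ to a function that exceeds $1$ at $\lambda=0$. So there is $\omega_0>0$ such that $\re E_\mu(i\omega)>0$ for $\omega\le\omega_0$ and all small $\eps$.

\emph{Intermediate frequencies.} Let $\omega_0\le\omega\le\gamma/\eps$, with $\gamma\le1$ to be chosen. Equation~\eqref{eq:num} gives
\[
\frac{1+\lambda}{\lambda}E=1+\frac1\lambda+\frac I{x'}+\frac{I/y'-I/x'+O(\eps\omega)}{1-q}.
\]
For small $\gamma$, the numerator of the last fraction has argument $O(\eps\omega)$. By Eq.~\eqref{eq:damp},
\[
|\arg(1-q)|\le\arcsin|q|\le\frac\pi2-c\min(\omega\sqrt\eps,1).
\]
If $\gamma$ and $\eps$ are small enough, this margin exceeds the argument of the numerator throughout the range. The fraction then has positive real part, and $\re[(1+\lambda)E_\mu/\lambda]>0$ for every $\mu\in J$.

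\emph{High frequencies.} Let $\omega\ge\gamma/\eps$. By Eq.~\eqref{eq:damp}, $q(\lambda)$ and $q(\lambda+1)$ tend to zero uniformly as $\eps\to0$. So does the part $X\ge y+\delta$ of the last term in Eq.~\eqref{eq:w}. The remaining part is at most $I$ times the mean time per ISI spent below $y+\delta$, hence at most $I\delta/y'$. Since $\delta$ is arbitrary, $w\to0$. Therefore $E=\zeta\,[1+o(1)]$ uniformly, where $\zeta=y\nu_y/\lambda$.

By Eq.~\eqref{eq:nu}, $\zeta=1+R_0z/(i\omega)$ for some $z$ with $|1-z|\le1$. Such a $z$ satisfies $\re z\ge(\im z)^2/2$, so
\[
\im\zeta\le-\frac{\omega}{2R_0}(\re\zeta-1)^2\le-\frac{\gamma}{2I}(\re\zeta-1)^2 .
\]
This fixed parabolic region lies in a sector $-\pi+c'\le\arg\zeta\le0$ with $c'>0$. For small $\eps$, all the $E_\mu(i\omega)$ thus lie in a sector of opening less than $\pi$.
\end{proof}

\begin{proof}[Proof of (b)]
In Eq.~\eqref{eq:shares} choose $f_2/f_1=\eps/\eta$, where $\eta>0$ is a parameter. For $\re\lambda>0$ the characteristic equation is equivalent to
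\[
\eta\,(\hat A_1+\hat B_1)+\hat B_1\,\eps E_2=0 .
\]
By Eqs.~\eqref{eq:supra} and~\eqref{eq:sub}, the left-hand side converges locally uniformly, as $\eps\to0$, to
\[
F_\eta(\lambda)=\big(1-e^{-\lambda T_I}\big)\big[\eta+I\psi_\lambda(u_*)\big]+\frac{\eta g\lambda}{1+\lambda}\big(1-e^{-(1+\lambda)T_I}\big).
\]
Here $T_I$ and $g$ refer to class 1, and $u_*$ to class 2. By Eq.~\eqref{eq:lag}, $\psi_\lambda(u_*)$ does not vanish at $\lambda_n=2\pi in/T_I$, $n\ge1$. So each $\lambda_n$ is a simple zero of $F_0$. It continues to a zero of $F_\eta$, with
\[
\frac{d\lambda_n}{d\eta}\Big|_{\eta=0}=-\frac{g\,(1-e^{-T_I})}{I\,T_I}\Big[\frac{1+\lambda_n}{\lambda_n}\,\psi_{\lambda_n}(u_*)\Big]^{-1}.
\]
Again by Eq.~\eqref{eq:lag}, this derivative has positive real part for every $n$. Fix $\eta$ so small that the first $N$ zeros lie in the open first quadrant. By Hurwitz's theorem they persist for all small $\eps$. Theorem~\ref{th:phase}(a) then gives $\Delta>\pi$.
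\end{proof}

The two excitabilities in part (b) can be arbitrarily close or arbitrarily far apart. The sub-threshold class emits only a fraction $O(\eps)$ of the spikes. Its neurons, however, fire so rarely that $K_2$ is exponentially large in $1/\eps$, by Eq.~\eqref{eq:sub}, whereas $K_1\sim IT_I/\eps$.

\subsection*{Instability at every in-degree}

A large in-degree is not necessary. Near the firing onset $\mu=v_{th}$ noted in~\cite{Olmi}, a single IPSP can postpone a spike by a finite fraction of the ISI. This supplies the required phase lag for any $K$.

\begin{theorem}\label{th:anyK}
Fix the law of $a$, any $K>0$ and any $m\in(0,1)$. Let a fraction $m$ of the neurons have excitability $\mu_1=v_{th}+\eps^{1/2}$, and the others $\mu_2=v_{th}+\eps^{5/4}$. For all sufficiently small $\eps$ the network has a growing mode, with $\im\lambda\sim4\pi/\ln(1/\eps)$.
\end{theorem}

\begin{proof}
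Put $\Lambda=\ln(1/\eps)$ and $R_0=\rho/\Lambda$. Every ISI lasts at least $\Lambda/2$, so Eq.~\eqref{eq:self} gives $\rho\le2K$. The limits below are uniform for $\rho$ in this range.

\emph{Class 2.} Substitute $s=e^{\Lambda\sigma}$ and $\lambda=z/\Lambda$. For almost every $\sigma$,
\[
\varphi(\eps s)\to\mathbf 1_{\{\sigma>1\}},\qquad
G(s)\,e^{-\rho(\sigma-1)_+}\to1,\qquad
e^{-sy}-e^{-sx}\to\mathbf 1_{\{0<\sigma<5/4\}} .
\]
These three quantities are bounded, respectively, by
\[
\min(1,e^{\Lambda(\sigma-1)}),\qquad e^{\rho/\Lambda},\qquad
\min(1,e^{\Lambda\sigma})\exp\big(-e^{\Lambda(\sigma-5/4)}\big).
\]
Dominated convergence gives, locally uniformly in $z$,
\begin{equation}\label{eq:onset}
\frac{B_2}\Lambda\to\int_0^1e^{z\sigma}d\sigma+e^z\int_0^{1/4}e^{(\rho+z)u}du,\qquad
\frac{A_2}\Lambda\to\rho\,e^z\int_0^{1/4}e^{\rho u}\,\frac{e^{zu}-1}z\,du .
\end{equation}
At $z=4\pi i$ the first limit equals $-(e^{\rho/4}+1)/(\rho+z)$, which is not zero. Evaluating the second one as well, we find
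\begin{equation}\label{eq:E2}
E_2\to\Big(1+\tanh\frac\rho8\Big)\Big(1-\frac{i\rho}{4\pi}\Big)\qquad\text{when }\Lambda\lambda\to4\pi i .
\end{equation}

\emph{Class 1 and self-consistency.} For class 1 we have $y'\sim\eps^{1/2}$, $T_I\sim\Lambda/2$, $g\to0$ and $\kappa=O(g\eps^{1/2})$. Equation~\eqref{eq:supra} at $\lambda\to0$ gives $\Lambda r_1\to2$. Equation~\eqref{eq:onset} at $z=0$ gives $\Lambda r_2\to1/L(\rho)$, where $L(\rho)=1+\int_0^{1/4}e^{\rho u}du$. Hence $\rho$ converges to the unique solution $\rho_0>0$ of
\[
\rho_0=K\Big[2m+\frac{1-m}{L(\rho_0)}\Big].
\]
The ratio of spike shares $f_2/f_1$ converges to $(1-m)/(2mL(\rho_0))>0$.

\emph{The growing mode.} For $\re\lambda>0$ the characteristic equation is equivalent to $\hat B_1Q+\hat A_1=0$, where $Q=1+(f_2/f_1)E_2$. Put $\omega=2\pi/T_I$ and
\[
\lambda=i\omega+\frac{g\omega}{T_I}\,\xi .
\]
For bounded $\xi$ we have $\Lambda\lambda\to4\pi i$. By Eq.~\eqref{eq:E2}, $Q$ then tends to a constant $Q_0$ with $\im Q_0<0$. Since $\omega$, $g$, $e^{-T_I}$ and $\kappa/g$ all tend to zero, Eq.~\eqref{eq:supra} gives
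\[
\frac{\hat B_1Q+\hat A_1}{g\omega}\to Q_0\,\xi+i ,
\]
locally uniformly in $\xi$. The zero $\xi=-i/Q_0$ of the limit has real part $-\im Q_0/|Q_0|^2>0$. Hurwitz's theorem completes the proof.
\end{proof}

By Theorem~\ref{th:phase}, the interval $[\mu_2,\mu_1]$ of Theorem~\ref{th:anyK} also supports three-class networks with periodic solutions. Their in-degree need not be the prescribed $K$. As $\alpha\to0$ it tends to a value between $R_0/r_1$ and $R_0/r_2$, and both bounds have finite positive limits as $\eps\to0$.

The instabilities do not depend on $P$ being discrete. On a fixed compact interval of excitabilities, $R_0$ and $D$ are continuous under weak convergence of $P$. By Hurwitz's theorem, a growing mode therefore persists when the classes are replaced by sufficiently narrow smooth peaks.

\section*{Conclusions}

We have shown that, in the mean-field theory of LIF neurons with discrete inhibitory noise, differences in excitability alone can produce collective oscillations. No delay, synaptic filtering, adaptation or excitatory coupling is needed. The stability of each class taken separately thus does not imply that of the heterogeneous state of~\cite{Olmi}.

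The mechanism can be read from Eqs.~\eqref{eq:supra} and~\eqref{eq:lag}. Regularly firing neurons provide sharp resonances. Neurons that fire only during gaps in the inhibition respond with a lag larger than that of the membrane filter $1/(1+\lambda)$, because the function $\varphi$ that measures the effect of an IPSP on them is concave. Neither property destabilizes a homogeneous network. In a mixture, the second class shifts the phase of the feedback received by the first.

Theorem~\ref{th:threshold}(a) supports the assumption of asynchrony for small IPSPs when all neurons are supra-threshold, since it excludes growing modes at all frequencies and for all distributions on $J$. We have not treated the case in which the whole interval is sub-threshold.

Our unstable examples are asymptotic and far from physiological parameters. They require either a very large pool of almost silent neurons or excitabilities very close to threshold, and they do not conflict with the simulations of~\cite{Olmi}. They concern the Poissonian equations, which neglect the correlations present in a network with fixed connections. We have not proved that the periodic solutions are attracting. Since $\Delta$ is given by explicit integrals, Theorem~\ref{th:phase} offers a direct way to determine numerically how far the unstable region extends for a measured IPSP distribution.

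\section*{Supplementary Information}

\subsection*{Construction of the periodic solutions}

We complete the proof of Theorem~\ref{th:phase}(c). The argument follows the implicit-function approach to Hopf bifurcation~\cite{CR}. The atom in the ISI law makes the dependence on the period non-smooth, so we keep the period fixed and vary the three numbers $K_j$ instead.

Let $\mathcal C$ be the space of continuous $2\pi/\omega$-periodic functions with the supremum norm, and let a bar denote the average over a period. For one class, and for $R\in\mathcal C$ near $R_0$, define
\[
(\mathcal K_Rf)(t)=\langle f(t-T)\,\mathcal L_t\rangle,\qquad
\ell_R(f)=\overline{\langle T\,f(t-T)\,\mathcal L_t\rangle}.
\]
Let $R$ be complex-valued with $\|R-R_0\|\le\eta\le1$. For an ISI containing $k$ IPSPs we have $|\mathcal L_t|\le(1+\eta/R_0)^ke^{\eta T}$. The mean of this bound equals the mean of $e^{2\eta T}$ at the input rate $R_0+\eta$. Additional IPSPs can only lengthen $T$, so this is at most the corresponding mean at the rate $R_0+1$. For small $\eta$ the latter is finite, also with an extra factor $T$. Hence $\mathcal K_R$ and $\ell_R$ are bounded and depend analytically on $R$. For real positive $R$, a neuron that has been reset fires again almost surely, so $\overline{\mathcal K_Rf}=\bar f$.

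Consider the operator $f\mapsto f-\mathcal K_Rf+\ell_R(f)$. At $R=R_0$ it multiplies constants by $\langle T\rangle$, and the harmonic $e^{in\omega t}$, $n\ne0$, by $1-q(in\omega)\ne0$. It is therefore injective. The identity minus the contribution of the atom of $T$ is invertible. The remainder is compact, because convolution with an integrable function is compact on $\mathcal C$. By the Fredholm alternative the operator is invertible at $R_0$, and hence for all nearby $R$.

Let $r[R]$ be the preimage of the constant $1$. It is analytic in $R$, and it is positive for real $R$ near $R_0$. Averaging its defining equation gives $\ell_R(r[R])=1$, so $r[R]$ solves Eq.~\eqref{eq:renew}. Now superpose the neurons that were reset at earlier times with intensity $r[R]$ and have not yet fired again. This gives a periodic solution of Eq.~\eqref{eq:cont}, whose conserved mass is $\ell_R(r[R])=1$. Its derivative with respect to $R$ at $R_0$ multiplies $e^{in\omega t}$, $n\ne0$, by $\chi(in\omega)$. This derivative is compact, because $h$ in Eq.~\eqref{eq:chi} is the transform of an integrable function and $\ell_R$ contributes a term of rank one.

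It remains to solve
\[
\Psi:=R-\sum_{j=1}^3K_j\,r_j[R]=0,\qquad R=R_0+\alpha(\cos\omega t+U),
\]
where $U$ lies in the subspace $\mathcal C_2$ of real functions without the harmonics $0$ and $\pm1$. For $\alpha\ne0$ this is equivalent to the pair of equations $\overline\Psi=0$ and $\alpha^{-1}(\Psi-\overline\Psi)=0$. The pair extends analytically to $\alpha=0$, where it reads
\[
R_0-\sum_jK_jr_j=0,\qquad \mathcal M_K(\cos\omega t+U)=0 .
\]
Here $\mathcal M_K$ multiplies the $n$-th harmonic by $1-\sum_jK_j\chi_j(in\omega)$. For $K_j=R_0f_j/r_j$ this multiplier equals $\sum_jf_jE_j(in\omega)$. By Eq.~\eqref{eq:nonres}, these $K_j$ and $U=0$ solve the pair at $\alpha=0$.

At this solution the derivative with respect to $(K_1,K_2,K_3,U)$ consists of two blocks. The first is, up to sign,
\[
(\delta K_j)\mapsto\Big(\sum_j\delta K_j\,r_j,\ \ R_0^{-1}\sum_j\delta K_j\,r_j\,[1-E_j(i\omega)]\Big)\in\mathbb R\times\mathbb C .
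\]
It is bijective because the points $E_j(i\omega)$ are not collinear. The second block is $\mathcal M_K$ acting on $\mathcal C_2$. It is the identity minus a compact operator, and it is injective by Eq.~\eqref{eq:nonres}, so it is bijective. For every small $\alpha$ the implicit function theorem now gives a solution with $K_j(\alpha)>0$ and $U=O(\alpha)$. This proves Theorem~\ref{th:phase}(c).

\end{document}
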